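\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Lc}{\mathcal L}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\acost}{\vec{c}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\e}{\epsilon}
\newcommand{\ld}{\lambda}
\newcommand{\gm}{\gamma}
\newcommand{\es}{\emptyset}

\title{Harder than Both $k$-Median and $k$-Center: \\ Inapproximability of Ordered $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the {\em ordered $k$-median} problem, one opens $k$ centers among the points of a metric
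space and pays a weighted sum of the sorted assignment costs, with non-increasing weights.
Its two extreme cases, $k$-center and $k$-median, can be approximated within $2$ and $2+\e$
respectively. We show that no such guarantee is possible in between, unless P$=$NP. Ordered
$k$-median is NP-hard to approximate within $5/2-\e$, even though every point may be chosen
as a center. For $\{0,1\}$-weights, that is, for the sum of the $\ell$ largest assignment
costs, we obtain NP-hardness within $2+\e_0$ for a small absolute constant $\e_0>0$. Both
results come from one reduction from a structured form of hypergraph vertex cover. We also
consider $k$-median under a bound on the radius. For $\rho\in(0,1)$, we give an algorithm that
loses a factor $2+\rho$ in the radius and $O(1/\rho)$ in the total cost. When the candidate
centers consist of the clients and some additional points, we show that this trade-off is
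optimal up to a constant factor in the cost, unless P$=$NP.
\end{abstract}

\section{Introduction}
An instance of {\em ordered $k$-median} consists of a metric space $(\D,\{c_{ij}\})$ on $n$
points, called clients, an integer $k$, and weights $w_1\geq\ldots\geq w_n\geq 0$. A solution
is a set $F\subseteq\D$ of at most $k$ centers. It gives client $j$ the assignment cost
$\acost_j=\min_{i\in F}c_{ij}$, and we seek to minimize
$$
\cost(w;\acost):=\sum_{j=1}^n w_j\acost^{\,\downarrow}_j,
$$
where $\acost^{\,\downarrow}$ lists the assignment costs from largest to smallest. When the
first $\ell$ weights are $1$ and the others are $0$, we write $\cost(\ell;\acost)$; this is the
{\em $\ell$-centrum} problem~\cite{Tamir01}. Taking $\ell=1$ gives $k$-center, and taking
$\ell=n$ gives $k$-median.

A great deal is known about these two extremes. For $k$-center, the best possible ratio is $2$
unless P$=$NP~\cite{Gonzalez85,HochbaumS85,HsuN79}. For $k$-median, Cohen-Addad et
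al.~\cite{CohenAddadGLSS25} obtained the ratio $2+\e$, and recent preprints lower this to
$1.9999$~\cite{Byrka26} and $1+2/e+\e$~\cite{OpenAI26}. For general weights, Aouad and
Segev~\cite{AouadS19} gave a logarithmic guarantee. The first constants were $38+\e$, by Byrka,
Sornat and Spoerhase~\cite{ByrkaSS18}, and $18+\e$, by Chakrabarty and
Swamy~\cite{ChakrabartyS18}, who later reached $5+\e$~\cite{ChakrabartyS19}. To our knowledge,
the best lower bound in the literature is still the factor $2$ inherited from $k$-center. This
leaves open a basic question about the model: does interpolating between the two objectives
cost anything, or is there a $(2+\e)$-approximation for all weights?

We show that it does cost something. In Section~\ref{unit}, we develop our reduction and use it
to prove that $\ell$-centrum is NP-hard to approximate within $2+\e_0$, for a small constant
$\e_0>0$. In Section~\ref{gen}, we prove our main result: {\em ordered $k$-median is NP-hard to
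approximate within $5/2-\e$}, even with only two distinct nonzero weights. Both bounds survive
if the algorithm may open a sufficiently small constant fraction of extra centers. We do not
determine the exact threshold of either problem.

In Section~\ref{both}, we turn to approximating the $k$-center and $k$-median objectives
together. Alamdari and Shmoys~\cite{AlamdariS17} lose a factor $4$ in the radius and $8$ in the
total cost. For every $\rho\in(0,1)$, we obtain the factors $2+\rho$ and $80/\rho$. If there may
be candidate centers in addition to the clients, we show that with radius factor $2+\rho$, any
cost factor below $1+1/\rho$ is NP-hard to achieve.

\subsection{Relationship with earlier hardness results}
In the {\em supplier} version of these problems, centers come from a prescribed set that need
not contain the clients. There, $k$-center is already hard to approximate within any factor
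below $3$~\cite{HochbaumS86}; see also~\cite{DaiLP25} for the $\ell$-centrum objective
and~\cite{DabasKM26} for facility location with radius bounds. Such reductions give nothing
above $2$ in the model of~\cite{ChakrabartyS18} studied here, since an algorithm can respond by
opening clients. Our task is to make this response expensive using only the objective function.

Our source of hardness is the hypergraph vertex cover construction of Dinur, Guruswami, Khot
and Regev~\cite{DinurGKR05}. We need it in a form with extra structure (Theorem~\ref{hyper}).
The soundness analysis behind that form is theirs. The extra structure comes from grouping
long-code positions by cyclic shifts, a standard device that appears, for example,
in~\cite{BansalK10}.

\section{The setting with \boldmath $\{0,1\}$-weights} \label{unit}
Say that a problem is {\em $\alpha$-hard with slack $\zeta$} if, given an instance and a number
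$B>0$, it is NP-hard to distinguish the case where some $k$ centers have cost at most $B$ from
the case where every set of at most $(1+\zeta)k$ centers has cost more than $\alpha B$. This
excludes a polynomial-time $\alpha$-approximation unless P$=$NP.

\begin{theorem} \label{unitthm}
There are constants $\e_0,\zeta>0$ such that the $\ell$-centrum problem, with $\ell$ part of the
input, is $(2+\e_0)$-hard with slack $\zeta$.
\end{theorem}

We start from the following statement, whose proof is deferred to Appendix~\ref{append-hyper}.

\begin{theorem}[adapted from~\cite{DinurGKR05}] \label{hyper}
Fix integers $q\geq 2$, $r\geq 0$, and $\delta>0$. Given a 3SAT formula $\phi$, one can construct
in polynomial time a hypergraph $(V,E)$ and a partition of $V$ into $N$ {\em cells} of size $q$,
where $q+r$ divides $N$. Every edge has between $1$ and $q+r+2$ vertices, the ratio $|E|/|V|$ is
bounded by a function of $q,r,\delta$, and the following hold.
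\begin{enumerate}[(i), nosep]
\item If $\phi$ is satisfiable, then some vertex cover has no vertex in exactly $\frac{r}{q+r}N$
cells, and one vertex in each of the other cells.
\item If $\phi$ is unsatisfiable, then every set of at least $\delta|V|$ vertices contains an edge.
\end{enumerate}
\end{theorem}

We call this a {\em $(q,r,\delta)$-hypergraph} for $\phi$. A disjoint union of copies of such a
hypergraph has the same properties.

The idea of the reduction is as follows. We place a heavily populated point, an {\em anchor},
next to each cell, and a lightly populated point at each edge. A satisfying assignment serves
all the edges while leaving a small fraction of the cells without a center. An algorithm cannot
imitate this, since any noticeable set of abandoned cells contains an edge. It may open edges as
centers instead, as the greedy $k$-center algorithm would. But {\em an edge is barely larger than
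a cell}, so replacing a cell's center by an edge saves almost nothing. To match the savings of
the satisfying assignment, the algorithm must make this replacement in a constant fraction of
all cells, and this hurts the anchors.

There is one complication. In the satisfiable case, the anchors of the abandoned cells need
backup centers, and an algorithm could use these backups to serve the edges. We therefore give
each anchor private backups, so that using one saves nothing by itself. The backups of the good
solution pay for themselves by also forming a vertex cover of a second hypergraph, and an
algorithm cannot find such a cover.

\subsection{The reduction} \label{redn}
The reduction has two parameters, an integer $q\geq 3$ and a rational $\ld\in(1,2]$. Let
$q'=4q+12$. Given $\phi$, let $G=(V,E)$ be a $\bigl(q,1,\frac{1}{16(q+1)}\bigr)$-hypergraph for
$\phi$ with cells $V_1,\ldots,V_N$, and let $G'=(V',E')$ be a $(q',0,\frac14)$-hypergraph for
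$\phi$. By taking disjoint copies of both, we may assume that $G'$ has exactly $K:=N/(q+1)$
cells. We set $k=N$, and build a graph whose nodes we call {\em sites}.

\begin{enumerate}[label=C\arabic*., topsep=0.5ex, itemsep=0ex]
\item {\bf Vertices and edges.}\ Every $v\in V$ and every $e\in E$ is a site. Link $e$ to each
$v\in e$ with length $\ld$.
\item {\bf Anchors.}\ For $j\in[N]$, link an anchor $a_j$ to each $v\in V_j$ with length $1$.
\item {\bf Ports.}\ For $j\in[N]$ and $u\in V'$, link a port $p_{j,u}$ to $a_j$ with length $\ld$.
\item {\bf Guards.}\ For $f\in E'$, create two guards $g_f$ and $g'_f$. For all $j\in[N]$ and
$u\in f$, link $p_{j,u}$ to $g_f$ with length $1$ and to $g'_f$ with length $\ld$.
\end{enumerate}

The distance between two sites is their shortest-path distance, truncated at $6$. The sites
that {\em belong to cell $j$} are $a_j$, the vertices in $V_j$, and the ports $p_{j,u}$. Define
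$$
\Sc:=\{g_f:f\in E'\},\qquad \Lc:=E\cup\{g'_f:f\in E'\}.
$$
By Theorem~\ref{hyper}, we have $|\Lc|\leq\Delta K$ for an integer $\Delta\geq 1$ that depends
only on $q$.

\begin{lemma} \label{yes}
If $\phi$ is satisfiable, then there is a set of $k$ centers such that every site in $\Sc$ is
within distance $1$ of it, every site in $\Lc$ is within distance $\ld$, all anchors are within
distance $\ld$ and all but $K$ of them within distance $1$, and every site is within distance $4$.
\end{lemma}

\begin{proof}
Open the vertex cover of $G$ given by Theorem~\ref{hyper}. It has $N-K$ vertices and misses $K$
cells $j_1,\ldots,j_K$. Let $\{u_1,\ldots,u_K\}$ be a vertex cover of $G'$, and open the ports
$p_{j_t,u_t}$ for $t\in[K]$. Every edge of $G$ is linked to an open vertex, and every guard to an
open port. The anchors $a_{j_t}$ are linked to open ports, and the other anchors to open
vertices. Finally, every vertex and every port is within distance $\ld\leq 2$ of an anchor.
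\end{proof}

For the unsatisfiable case, we first record which sites are close to one another.

\begin{claim} \label{near}
\begin{enumerate}[(i), nosep]
\item A site at distance less than $1+\ld$ from $a_j$ belongs to cell $j$.
\item A site at distance less than $2$ from $g_f$ is $g_f$ or a port $p_{j,u}$ with $u\in f$. A
site at distance less than $1+\ld$ is one of these, or some $g_h$ with $h\cap f\neq\es$.
\item A site at distance less than $2\ld$ from $g'_f$ is $g'_f$, a port $p_{j,u}$ with $u\in f$,
or some $g_h$ with $h\cap f\neq\es$.
\item A site at distance less than $2\ld$ from $e\in E$ is $e$, a vertex of $e$, or the anchor
of a cell that meets $e$. A site at distance less than $3\ld$ is an edge that meets $e$, or
belongs to a cell that meets $e$.
\end{enumerate}
\end{claim}

\begin{proof}
For (i), a path from $a_j$ leaves cell $j$ through a vertex or a port, and either way has
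length at least $1+\ld$. For (ii) and (iii), from a port $p_{j,u}$ with $u\in f$ one reaches the
guards $g_h$ with $u\in h$ at distance $1$, and every other site is at distance at least
$\min\{\ld,2\}=\ld$. For (iv), from $e$ we reach its vertices at distance $\ld$, their anchors at
distance $\ld+1$, and the edges meeting $e$ at distance $2\ld$. Through these anchors we reach
the other vertices of their cells at distance $\ld+2\geq 2\ld$, and their ports at distance
$2\ld+1$. Continuing to any further site gives length at least $\min\{3\ld,2\ld+2\}=3\ld$.
\end{proof}

\begin{lemma} \label{no}
Suppose $\phi$ is unsatisfiable, and let $F$ be any set of at most $k+K/4$ sites. Then:
\begin{enumerate}[(a), nosep]
\item some site in $\Sc$ is at distance at least $2$ from $F$;
\item some site in $\Lc$ is at distance at least $2\ld$ from $F$; and
\item at least one of the following holds:
\begin{enumerate}[(c1), nosep]
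\item some site in $\Sc$ is at distance at least $1+\ld$ from $F$;
\item at least $qK/24$ anchors are at distance at least $1+\ld$ from $F$;
\item at least $K/32$ sites in $\Lc$ are at distance at least $3\ld$ from $F$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|F|\leq(q+2)K$, $|V|=q(q+1)K$ and $|V'|=q'K$. So Theorem~\ref{hyper} gives:
\begin{align}
& \text{every set of at least $qK/16$ vertices of $G$ contains an edge;} \label{dense} \\
& \text{every vertex cover of $G'$ has more than $(3q+9)K$ vertices.} \label{cover}
\end{align}
Edges of $G$ have at most $q+3$ vertices, and edges of $G'$ have at most $4q+14$.

\medskip\noindent{\it Part (a).}\
Let each port $p_{j,u}\in F$ mark $u$, and each $g_f\in F$ mark one vertex of $f$. At most
$(q+2)K$ vertices are marked, so by \eqref{cover} some $f\in E'$ has no marked vertex. By
Claim~\ref{near}(ii), $g_f$ is at distance at least $2$ from $F$.

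\medskip\noindent{\it Part (b).}\
Suppose every $g'_f$ is at distance less than $2\ld$ from $F$. Let each port $p_{j,u}\in F$ mark
$u$, and each guard in $F$ mark all the vertices of its edge. By Claim~\ref{near}(iii), the
marked vertices cover $G'$. So $F$ contains more than $\frac{3q+9}{4q+14}K\geq K/2$ ports and
guards, and hence at most $N-K/4$ other sites. Now mark vertices of $G$: a vertex or anchor in
$F$ marks its whole cell, and an edge in $F$ marks one of its vertices. At least $qK/4$ vertices
stay unmarked, so by \eqref{dense} some $e\in E$ has no marked vertex. By Claim~\ref{near}(iv),
$e$ is at distance at least $2\ld$ from $F$.

\medskip\noindent{\it Part (c).}\
Suppose (c1) and (c2) fail. Let each port $p_{j,u}\in F$ mark $u$, and each $g_f\in F$ mark all
of $f$. Since (c1) fails, Claim~\ref{near}(ii) shows that the marked vertices cover $G'$. Thus
$$
(4q+14)\,|F\cap\Sc|+(q+2)K>(3q+9)K,\qquad\text{that is,}\qquad |F\cap\Sc|>K/2.
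$$
Call a cell {\em empty} if no site of $F$ belongs to it, and let $U$ be the number of empty
cells. Since (c2) fails, Claim~\ref{near}(i) gives $U<qK/24$. The nonempty cells use at least
$N-U$ centers, so
$$
|F\cap E|\leq(N+K/4)-(N-U)-K/2=U-K/4.
$$
Let $X$ be the set of vertices that lie in an empty cell and in no edge of $F\cap E$. Then
$$
|X|\geq qU-(q+3)(U-K/4)\geq qK/4-3U>qK/8.
$$
Repeatedly pick an edge contained in $X$ and delete its vertices from $X$. By \eqref{dense}, this
stops only after more than $qK/16$ vertices are deleted. Each step deletes at most $q+3\leq 2q$
vertices, so we pick at least $K/32$ edges. Each of them meets only empty cells and meets no edge
of $F\cap E$. By Claim~\ref{near}(iv), each is at distance at least $3\ld$ from $F$, so (c3)
holds.
\end{proof}

To obtain a clustering instance, we replace each site by one or more {\em copies}. Copies of
different sites inherit the distance between the sites, and distinct copies of the same site are
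at distance $1$. This is a metric, as distinct sites are at distance at least $1$. Every copy is
both a client and a candidate center. The upper bounds of Lemma~\ref{yes} are all at least $1$,
so they hold for every copy of a site. The lower bounds of Lemma~\ref{no} also hold for every
copy, by applying the lemma to the sites underlying the centers. Vertices and ports always get a
single copy. We let $s$ denote the number of sites, and we use the inequality
\begin{equation}
\cost(\ell;\acost)\leq\ell\tau+\sum_j\max\{\acost_j-\tau,0\}\qquad\text{for all }\tau\geq 0.
\label{thresh}
\end{equation}

\subsection{Proof of Theorem~\ref{unitthm}}
Take $q=288$. This fixes $\Delta$, and we set $\eta=\frac{1}{384\Delta}$ and $\ld=1+\eta$. Let
$$
M=\lceil 3s/\eta\rceil,\qquad W=\Delta M,\qquad \ell=12KW.
$$
Make $M$ copies of each site in $\Lc$, $W$ copies of each anchor, and $\ell$ copies of each site
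in $\Sc$.

Suppose $\phi$ is satisfiable, and consider the solution of Lemma~\ref{yes}. The assignment cost
exceeds $1$ by at most $\eta$ on the at most $\Delta KM=KW$ copies of sites in $\Lc$, and on the
$KW$ copies of $K$ anchors. It exceeds $1$ by at most $3$ on the vertices and ports, and is at
most $1$ elsewhere. Since $3s\leq\eta KW$, inequality \eqref{thresh} with $\tau=1$ gives
$$
\cost(\ell;\acost)\leq\ell+3\eta KW=(1+\eta/4)\ell.
$$

Suppose $\phi$ is unsatisfiable, and open at most $k+K/4$ centers. In cases (c1) and (c2) of
Lemma~\ref{no}, at least $\ell$ clients have assignment cost at least $2+\eta$; for (c2), note
that $qK/24=12K$. In case (c3), at least $KM/32=\eta\ell$ clients have assignment cost at least
$3$, and by part (a), another $\ell$ clients have assignment cost at least $2$. In every case,
$\cost(\ell;\acost)\geq(2+\eta)\ell$. As $\frac{2+\eta}{1+\eta/4}>2+\frac{\eta}{3}$, the theorem
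holds with $\e_0=\eta/3$ and $\zeta=\frac{1}{4(q+1)}$. \qed

\section{The general weighted case} \label{gen}
The constant $\e_0$ above is tiny because a single value of $\ell$ must watch both the anchors and
the edges, which forces $\ld$ to be close to $1$. With general weights, we can watch them
separately and take $\ld=2$.

\begin{theorem} \label{genthm}
For every $\e>0$ there is some $\zeta>0$ such that ordered $k$-median is $(5/2-\e)$-hard with
slack $\zeta$. This holds even when $w$ has only two distinct nonzero values and all nonzero
distances lie in $\{1,\ldots,6\}$.
\end{theorem}

With $\ld=2$, the good solution serves $\Lc$ at distance $2$, and serves $\Sc$ and nearly all
anchors at distance $1$. Lemma~\ref{no} says that in the unsatisfiable case, {\em every solution
loses a factor $2$ at both of these scales, and a factor $3$ at one of them}. We choose
multiplicities so that each scale is measured by its own $\ell$-centrum objective, and then
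average the two objectives.

\paragraph{Proof of Theorem~\ref{genthm}.}
Apply the reduction of Section~\ref{redn} with $\ld=2$ and with $q$ a large multiple of $24$. Let
$$
\ell_1=qs,\qquad W=s\ell_1,\qquad \ell_2=qKW/24.
$$
Make $\ell_1$ copies of each site in $\Lc$, $W$ copies of each anchor, and $\ell_2$ copies of each
site in $\Sc$. The instance has polynomial size, and $\ell_1\leq\ell_2\leq NW\leq n$. For
$t=1,2$, let $A_t:=\cost(\ell_t;\acost)/\ell_t$ be the average of the $\ell_t$ largest assignment
costs. Define
$$
w_i=\begin{cases}
\frac{1}{4\ell_1}+\frac{1}{2\ell_2} & \text{if }i\leq\ell_1; \\
\frac{1}{2\ell_2} & \text{if }\ell_1<i\leq\ell_2; \\
0 & \text{otherwise},
\end{cases}
\qquad\text{so that}\qquad
\cost(w;\acost)=\frac{A_1}{4}+\frac{A_2}{2}.
$$

Suppose $\phi$ is satisfiable, and consider the solution of Lemma~\ref{yes}. Only vertices and
ports can have assignment cost more than $2$, and they have cost at most $4$. So \eqref{thresh}
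with $\tau=2$ gives $A_1\leq 2+2s/\ell_1=2+2/q$. For $\tau=1$, the total excess is at most $3s$ on
the vertices and ports, at most $s\ell_1$ on the copies of sites in $\Lc$, and at most $KW$ on the
copies of anchors. Each of these terms is at most $KW$, so $A_2\leq 1+3KW/\ell_2=1+72/q$.
Therefore $\cost(w;\acost)\leq 1+37/q$.

Suppose $\phi$ is unsatisfiable, and open at most $k+K/4$ centers. Parts (a) and (b) of
Lemma~\ref{no} give $A_2\geq 2$ and $A_1\geq 4$. In cases (c1) and (c2), at least $\ell_2$ clients
have assignment cost at least $3$, so $A_2\geq 3$. In case (c3), at least $\ell_1$ clients have
assignment cost at least $6$, so $A_1\geq 6$. Therefore
$$
\cost(w;\acost)\geq\min\Bigl\{\frac44+\frac32,\ \frac64+\frac22\Bigr\}=\frac52.
$$
It remains to choose $q$ so that $\frac{5/2}{1+37/q}>\frac52-\e$, and to set
$\zeta=\frac{1}{4(q+1)}$. \qed

\section{Combining the \boldmath $k$-center and $k$-median objectives} \label{both}
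In this section only, centers are chosen from a set $\Fc\supseteq\D$: every client is a
candidate, but there may be candidates that are not clients. The $k$-center problem still has a
$2$-approximation in this model. The {\em radius} of a solution is $\max_{j\in\D}\acost_j$, and
its {\em total cost} is $\sum_{j\in\D}\acost_j$. An {\em $(\alpha,\beta)$-approximation} is given
$R$ and $B$ such that some $k$ centers have radius at most $R$ and total cost at most $B$. It must
find at most $k$ centers with radius at most $\alpha R$ and total cost at most $\beta B$.

\begin{theorem} \label{bothalg}
For every $\rho\in(0,1)$, there is a polynomial-time $(2+\rho,\,80/\rho)$-approximation whenever
$\Fc\supseteq\D$, and in particular when $\Fc=\D$.
\end{theorem}

\begin{theorem} \label{bothhard}
Suppose P$\neq$NP, and allow $\Fc$ to be any superset of $\D$.
\begin{enumerate}[(i), nosep]
\item If $\rho\in(0,1)$ and $\beta<1+1/\rho$, there is no polynomial-time
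$(2+\rho,\beta)$-approximation.
\item Minimizing a given nonnegative combination of the radius and the total cost cannot be
approximated in polynomial time within any constant below $(3+\sqrt2)/2\approx 2.207$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{bothalg} by LP-rounding in Appendix~\ref{append-alg}. The proof of
Theorem~\ref{bothhard} does use candidates that are not clients, and we do not know if it can be
extended to $\Fc=\D$.

\paragraph{Proof of Theorem~\ref{bothhard}.}
Fix a rational $\sigma\in(0,1)$ and a large integer $r$, and let $q=r^2$. Let $(V,E)$ be a
$(q,r,1/q)$-hypergraph for $\phi$ with $N$ cells. Set $K=\frac{rN}{q+r}=\frac{N}{r+1}$, which is a
multiple of $r$, and set $k=N-K+K/r$ and $W=r(|E|+1)$. Link each edge to its vertices with length
$1$. Give each cell $W$ anchors, each linked to all vertices of the cell with length $\sigma$. For
every set of $r$ cells, create a {\em hub} linked to all their anchors with length $1$. We use the
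shortest-path metric. All points are candidates, and the clients are the edges and the anchors.

If $\phi$ is satisfiable, open the vertex cover of Theorem~\ref{hyper} and $K/r$ hubs covering the
$K$ missed cells. The radius is at most $1$, and the total cost is at most
$|E|+W(\sigma N+K)\leq B:=(\sigma+2/r)WN$.

Now let $\phi$ be unsatisfiable, so that any $N$ vertices contain an edge. Consider any solution.
Each anchor that is not a center pays at least $\sigma$, so the total cost is at least
$(1-1/r)\sigma WN$. Let an open vertex or anchor mark its whole cell, and an open edge mark one of
its vertices. At least $q(N-k)=\frac{r(r-1)}{r+1}N\geq N$ vertices stay unmarked, so some edge
has no marked vertex. The points at distance less than $2$ from an edge are among the edge
itself and the vertices and anchors of the cells that it meets. So the radius is at least $2$.

Suppose further that the radius is less than $2+\sigma$. Let $U$ be the number of cells with no
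open vertex or anchor, and let $n_E$ and $n_H$ be the numbers of open edges and hubs. Then
$n_E\leq U-(1-1/r)K-n_H$. A point at distance less than $2+\sigma$ from an edge $e$ is an edge
meeting $e$, or a vertex or anchor of a cell meeting $e$. So no edge is contained in the set of
vertices that lie in these $U$ cells and in no open edge. Using $(q+r)K=rN$, we get
$$
N>qU-(q+r+2)n_E\geq-(r+2)U+(r-1)N+qn_H.
$$
This rearranges to $(r+2)(N-U)+r^2n_H<4N$, so $(N-U)+rn_H<4N/r$. Hence all but $4N/r$ cells have
no open vertex or anchor and are covered by no open hub. Their anchors pay at least $1+\sigma$
each, so the total cost is at least $(1-4/r)(1+\sigma)WN$.

In summary, up to errors that vanish as $r\to\infty$, the pair (radius, total cost$/B$) of every
solution is coordinate-wise at least $(2+\sigma,\,1)$ or at least $(2,\,1+1/\sigma)$. Part (i)
follows by taking $\sigma>\rho$ with $\beta<1+1/\sigma$. For part (ii), give the two coordinates
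the weights $\frac{1}{1+\sigma^2}$ and $\frac{\sigma^2}{1+\sigma^2}$. The satisfiable case has
value at most $1$, and both pairs above have value $\frac{2+\sigma+\sigma^2}{1+\sigma^2}$. This
tends to $(3+\sqrt2)/2$ as $\sigma\to\sqrt2-1$. \qed

\appendix

\section{Proof of Theorem~\ref{hyper}} \label{append-hyper}
We use two results of~\cite{DinurGKR05} (Theorem 3.3 and Lemma 2.5 in the arXiv version).

\begin{lemma}[\cite{DinurGKR05}] \label{pcp}
Fix $L\geq 2$ and $\gm>0$. Given a 3SAT formula $\phi$, one can construct in polynomial time
layers of variables $X_1,\ldots,X_L$ with constant-size label sets $\Sigma_1,\ldots,\Sigma_L$, and
sets $\Phi_{ij}$ of constraints for $i<j$. A constraint joins some $x\in X_i$ to some $y\in X_j$,
and requires a given map $\pi_{xy}:\Sigma_i\to\Sigma_j$ to send the label of $x$ to the label of
$y$. Moreover:
\begin{enumerate}[(i), nosep]
\item if $\phi$ is satisfiable, some labeling satisfies all constraints;
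\item otherwise, no labeling satisfies more than a $\gm$-fraction of any $\Phi_{ij}$;
\item for any $\theta>0$, given $\lceil 2/\theta\rceil$ layers and a subset of density at least
$\theta$ in each, there are two of these layers $i<j$ such that at least a $\theta^2/4$-fraction of
$\Phi_{ij}$ joins their subsets.
\end{enumerate}
\end{lemma}

The layers are $X_i=Z^i\times Y^{L-i}$, where $Y$ and $Z$ are the two sides of a biregular Raz
verifier. Two tuples are joined by a constraint only if, in each coordinate, they are equal or
adjacent. We take the verifier obtained from 3SAT with five occurrences per
variable~\cite{Feige98}, whose degrees are constants. Then every variable is in a bounded number
of constraints, and the ratios $|X_i|/|X_j|$ depend only on $L$ and $\gm$.

Let $\mu_p$ be the distribution on subsets of a finite set that includes each element
independently with probability $p$.

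\begin{lemma}[\cite{DinurGKR05}] \label{inter}
For every integer $d\geq 2$, $p<1-1/d$ and $\theta>0$, there is an integer $t$ such that every
family of subsets of a finite set with $\mu_p$-measure at least $\theta$ has $d$ members, not
necessarily distinct, with fewer than $t$ common elements.
\end{lemma}

\paragraph{A weighted hypergraph.}
Let $m=q+r$. We may assume that $1/\delta$ is an integer. Let $t$ be given by Lemma~\ref{inter}
for $d=m+1$, $p=1-1/m$ and $\theta=\delta/2$, and let $g$ be an integer with
$(1-m^{-t})^g<\delta/2$. Apply Lemma~\ref{pcp} with $L=32/\delta^2$ and $\gm<\delta^2/(64gt^2)$.

For $x\in X_i$, create a {\em block} of vertices $(x,v)$, $v\in\Z_m^{\Sigma_i}$, each of weight
$1/(L|X_i|m^{|\Sigma_i|})$. Write $\supp(v)=\{a:v_a\neq 0\}$. For each constraint $\pi_{xy}$, the
set $\{(x,v^1),\ldots,(x,v^{m+1}),(y,u)\}$ is an edge whenever
$$
\pi_{xy}\bigl(\supp(v^1)\cap\ldots\cap\supp(v^{m+1})\bigr)\cap\supp(u)=\es.
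$$
Partition each block into {\em groups} of size $m$, the cosets of the multiples of the all-ones
vector.

If a labeling $A$ satisfies all constraints, then $\{(x,v):v_{A(x)}=0\}$ has exactly one vertex in
each group. It is a vertex cover, since for an edge avoiding it, the set displayed above would
contain $A(y)$.

Conversely, suppose that a set $I$ of weight at least $\delta$ contains no edge. We
follow~\cite{DinurGKR05} to show that $\phi$ is satisfiable. Call a variable {\em good} if $I$
contains at least a $\delta/2$-fraction of its block. By averaging, in at least
$\delta L/4=8/\delta$ layers, at least a $\delta/4$-fraction of the variables are good. So for some
$i<j$, at least a $\delta^2/64$-fraction of $\Phi_{ij}$ joins good variables.

The support of a uniformly random vector has distribution $\mu_{1-1/m}$. So by Lemma~\ref{inter},
the block of each good $x\in X_i$ has $m+1$ vertices in $I$ (with repetitions allowed) whose
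supports intersect in a set $B(x)$ of size less than $t$. Fix a good $y\in X_j$, and consider the
sets $\pi_{xy}(B(x))$ for its good neighbors $x\in X_i$. Since $I$ contains no edge, $\supp(u)$
meets all these sets whenever $(y,u)\in I$; in particular, they are nonempty. No $g$ of them are
pairwise disjoint, as otherwise $I$ would contain at most a $(1-m^{-t})^g$-fraction of the block
of $y$. So the union $B'(y)$ of a maximal disjoint subfamily has size less than $gt$ and meets all
of them. Choose the label of $x$ uniformly from $B(x)$, and the label of $y$ uniformly from
$B'(y)$. Each constraint of $\Phi_{ij}$ between good variables is satisfied with probability at
least $1/(gt^2)$. So some labeling satisfies more than a $\gm$-fraction of $\Phi_{ij}$, and $\phi$
is satisfiable.

\paragraph{Removing weights and forming cells.}
The vertex weights are equal within each layer, and their ratios are rational constants. Choose
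constant positive integers $n_1,\ldots,n_L$ proportional to them. Replace each vertex of layer
$i$ by $n_iq$ copies, indexed by $(b,\tau)\in[n_i]\times\{0,\ldots,q-1\}$, and replace each edge by
all sets obtained by choosing one copy of each of its vertices. A set containing at least a
$\delta$-fraction of the copies projects to a set of weight at least $\delta$. This proves part
(ii). All degrees are bounded by a constant, and so is $|E|/|V|$.

For a group $\{z_a:a\in\Z_m\}$ in layer $i$, and for each $b\in[n_i]$ and $a\in\Z_m$, form the cell
$$
\bigl\{\text{copy $(b,\tau)$ of $z_{a+\tau}$}:\ \tau=0,\ldots,q-1\bigr\}.
$$
These cells partition the copies, and their number is a multiple of $m$. In the satisfiable case,
take all copies of the vertex cover found above. For each group and each $b$, the $q$
corresponding copies of its cover vertex lie in $q$ different cells out of $m$, and the other $r$
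cells are missed. This proves part (i). \qed

\section{Proof of Theorem~\ref{bothalg}} \label{append-alg}
The case $R=0$ is trivial, so scale distances to make $R=1$, and let $\gm=\rho/2$. Let $(x,y)$ be
an optimal solution to the following LP, where $i$ ranges over $\Fc$ and $j$ over $\D$.
\begin{alignat*}{2}
\min\quad & \sum_j\sum_i c_{ij}x_{ij} \\
\text{s.t.}\quad & \sum_i x_{ij}=1\ \ \forall j,\qquad 0\leq x_{ij}\leq y_i\ \ \forall i,j,\qquad
\sum_i y_i\leq k,\qquad x_{ij}=0\ \text{ if }c_{ij}>1.
\end{alignat*}
Its value $\OPT$ is at most $B$. Let $C_j=\sum_ic_{ij}x_{ij}$, and call $j$ {\em cheap} if
$C_j\leq\gm/12$. Step R1 below is the demand consolidation of~\cite{CharikarGTS02}, and step R3 is
the greedy rule of~\cite{HochbaumS85}. Step R2 frees enough centers to let us combine them.

\begin{enumerate}[label=R\arabic*., topsep=0.5ex, itemsep=0ex]
\item {\bf Consolidation.}\ Start with $H=\es$ and scan the cheap clients in non-decreasing order
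of $C_j$. If some $h\in H$ has $c_{hj}\leq 48C_j$, attach $j$ to $h$. Otherwise add $j$ to $H$ and
attach it to itself. Let $n_h$ be the number of clients attached to $h$. Split candidates into
co-located copies so that $x_{ih}\in\{0,y_i\}$ for all $h\in H$. Let $F_h=\{i:x_{ih}>0\}$, so that
$y(F_h)=1$, and let $X=|H|-y\bigl(\bigcup_{h\in H}F_h\bigr)\geq 0$.

\item {\bf Merging.}\ Join distinct $h,h'\in H$ if some $p\in\Fc$ is within distance $1+\gm$ of
both. The cost of this pair is the least value of $n_hc_{ph}+n_{h'}c_{ph'}$ over all such $p$.
Find a minimum-cost matching with $t=\lfloor 2X\rfloor$ pairs. Open the best point $p$ for each
matched pair, and open every unmatched $h\in H$.

\item {\bf Covering.}\ Among the clients at distance more than $2+2\gm$ from all centers opened in
step R2, open a maximal set $J$ with pairwise distances more than $2$.
\end{enumerate}

\noindent{\it Analysis.}\
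By Markov's inequality, every $h\in H$ satisfies
\begin{equation}
y\bigl(\{i\in F_h:c_{ih}>\gm\}\bigr)\leq 1/12. \label{outer}
\end{equation}

\begin{lemma} \label{match}
The matching in step R2 exists and has cost at most $8\,\OPT$.
\end{lemma}

\begin{proof}
For $i\in\bigcup_hF_h$, let its {\em owner} $o(i)$ be a nearest $h\in H$ with $i\in F_h$. Distinct
$h,h'\in H$ have $c_{hh'}>48\max\{C_h,C_{h'}\}$. So if $i\in F_h$ and $o(i)\neq h$, then
$c_{ih}\geq c_{h\,o(i)}/2>24C_h$. Hence
\begin{equation}
y\bigl(\{i\in F_h:o(i)\neq h\}\bigr)\leq 1/24. \label{foreign}
\end{equation}
Partition $\bigcup_hF_h$ into {\em bundles}. For each $h$, the set $\{i:o(i)=h,\ c_{ih}\leq\gm\}$ is
a bundle located at $h$. Every remaining $i$ is a singleton bundle located at $i$. All members of
a bundle have the same owner. If a bundle $Q$ is located at $p$ and $i\in Q\cap F_h$, then
$c_{ph}\leq\min\{2c_{ih},\,1+\gm\}$.

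For a bundle $Q$ with owner $o$, let $b_{Q,h}=y(Q\cap F_h)$ for $h\neq o$. Let $b_{Q,o}$ be the
largest of these numbers (or $0$ if there are none), which is at most $y(Q)=y(Q\cap F_o)$. No
$b_{Q,h}$ exceeds half of their sum. So there is a fractional matching in which each $h$ has
degree exactly $b_{Q,h}$: divide a circle into arcs of these lengths and match antipodal points.
Every pair that it uses is joined in step R2, through the location of $Q$. Let $z$ be the sum of
these fractional matchings over all bundles.

The values $b_{Q,h}$ of non-owners sum to $X$, so $z$ has size at least $X/2$. Its cost is at most
$\sum_hn_h\sum_{i\in F_h}2c_{ih}y_i=2\sum_hn_hC_h\leq 2\,\OPT$, since every client $j$ attached to
$h$ has $C_j\geq C_h$. By \eqref{foreign}, the degree of $h$ gets at most $1/24$ from the bundles
that $h$ does not own, and at most $1/24$ from the bundle $\{i:o(i)=h,\ c_{ih}\leq\gm\}$. By
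\eqref{outer}, it gets at most $1/12$ from the other bundles that $h$ owns. So all degrees in $4z$
are at most $2/3$.

It follows that $4z$ satisfies the odd-set inequalities, and so lies in the matching
polytope~\cite{Edmonds65}. Scale it down to have size exactly $t$. Adjacent vertices of the
matching polytope differ in size by at most one, so its section at size $t$ is integral. Thus some
matching of size $t$ has cost at most $8\,\OPT$.
\end{proof}

\begin{lemma} \label{count}
At most $k$ centers are opened.
\end{lemma}

\begin{proof}
Step R2 opens at most $|H|-t$ centers. The balls of radius $1$ around the clients in $J$ are
disjoint, and each has $y$-value at least $1$. Such a ball avoids $F_h$ if $h$ is unmatched, as
otherwise its client would be within distance $2$ of $h$. It also avoids
$\{i\in F_h:c_{ih}\leq\gm\}$ if $h$ is matched, as otherwise its client would be within distance
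$(1+\gm)+(1+\gm)$ of the center opened for $h$. By \eqref{outer}, we get
$|J|\leq k-(|H|-X)+2t/12$. So the number of centers is at most $k+X-5t/6$, which is less than
$k+1$ since $X<(t+1)/2$.
\end{proof}

By step R3, the radius is at most $2+2\gm=2+\rho$. A client $j$ that is not cheap therefore pays at
most $3\leq 72C_j/\rho$. A cheap client $j$ attached to $h$ pays at most $48C_j$ plus the
assignment cost of $h$, and by Lemma~\ref{match} the latter terms sum to at most $8\,\OPT$. The
total cost is thus at most $(72/\rho+8)\OPT\leq 80B/\rho$. Together with Lemma~\ref{count}, this
proves Theorem~\ref{bothalg}. \qed

\end{document}
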